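# Multiplicity adjustments for point nulls extend to directions in Gaussian linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multiplicity adjustment is calibrated on models in which some effects are exactly zero, yet it is typically used to report the directions of effects. This article justifies such reports for any finite family of linear contrasts of Gaussian data whose covariance is known up to scale. At every parameter value there is a random submodel of the true model whose least-squares fit has no wrong sign, and whose residual is conditionally a centered Gaussian vector with at most its null covariance. Consequently, a closed test whose local tests have their level conditionally on the fit, and have acceptance regions that are convex and symmetric in the residual, may also report every direction on which the fits of all retained models agree. No critical value needs to change. Symmetry is unnecessary when the scale is known and the level is at most one half. Reading directions from the full model alone can instead fail with probability arbitrarily near one. For known scale, and parameter priors obtained by projection, a parallel guarantee is derived for posterior odds under an extension of Spitzner's variable selection rule to dependent components and partitions. A step-down maximum-$t$ procedure with modified critical values is shown to control directional errors under every known correlation.

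KEY WORDS: Multiple testing; directional errors; closed testing; prior model probabilities; variable selection; partition analysis.

ABBREVIATED TITLE: From point nulls to directions.

## 1 Introduction

An adaptive multiplicity adjustment charges only for those null hypotheses that remain plausible. Holm's (1979) procedure works in this way, as do closed tests generally (Marcus, Peritz, and Gabriel, 1976). So does the Bayesian rule of Spitzner (2014), in which the prior odds against an additional signal are proportional to the current number of non-signals. The usual justification compares the procedure with one that knows which effects are exactly zero.

That justification does not cover the conclusions analysts want. In Spitzner's application, an adverse event is flagged when its rate is *higher* under a vaccine. A tiny negative effect is not a null effect, but it is almost as likely as one to produce a false flag. If exact zeros never occur, as Tukey (1991) maintained, then errors of direction are the only errors.

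Whether an adaptive adjustment controls these errors is a long-standing question. Shaffer (1980) proved that step-down tests do so for independent statistics under distributional conditions. Finner (1999) extended this to a large class of closed tests. His results include certain conditionally independent $t$-statistics, the closed $F$-test in orthogonal designs, and the modified Scheffé method. Guo and Romano (2015) treat some special forms of dependence, and Heller and Solari (2024) obtain simultaneous directional bounds, chiefly under independence. For dependent statistics, Westfall, Bretz, and Tobias (2013) describe the problem as largely open, and find excess error with nearly collinear contrasts. The question can be avoided by designing new tests for one-sided hypotheses (Finner and Strassburger, 2002), but this does not say what may be concluded from a given family of point-null tests.

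This article answers the latter question for Gaussian linear models and convex tests. A direction may be reported whenever it is shared by the least-squares fits of all models that survive their own tests. The contrasts may have any correlations and any logical relations, and all of the original rejections are kept. For orthogonal contrasts this is the customary rule of attaching the sign of the estimate to each rejection. In general it can withhold a direction, and an example shows that some withholding is necessary.

The argument also addresses two extensions that Spitzner leaves open, to dependent components and to partition analysis. His rule is generalized to every family of linear contrasts. The resulting posterior odds obey a finite-sample error bound that requires neither sparsity nor a minimum signal strength.

The closest technical precedents are Al Mohamad *et al.* (2020) and Cox and Shi (2023). They project the data onto a polyhedron that contains the mean, and compare the squared length of the residual with a chi-square distribution whose degrees of freedom depend on the data. Their results imply the case of Theorem 2(i), below, in which the variance is known and every local test is a likelihood-ratio test. Other tests require control of the whole residual vector. This is achieved here by a Brownian motion that sticks to each hyperplane it meets. That process is the continuous version of the "edge-walk" used by Lovett and Meka (2015) in discrepancy theory. For pairwise differences it is a system of coalescing particles of the kind studied by Konarovskyi (2017).

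Section 2 presents the setting and main results. Section 3 illustrates them with simultaneous $t$-statistics, and Section 4 discusses their limits. Proofs are collected in the appendix.

## 2 Directional inference from retained models

The data are $Y\sim N(\theta,\sigma^2I)$ in $\mathbb R^p$ and an independent scale estimate $S>0$ for which the distribution of $S/\sigma$ is known. When $\sigma$ is known, take $S=\sigma$. Any nonsingular covariance matrix that is known up to scale reduces to this form by a linear transformation. Throughout, $G$ is a standard Gaussian vector independent of $S$.

The effects of interest are $c_1^T\theta,\ldots,c_m^T\theta$, for arbitrary unit vectors $c_i$, here called *contrasts*. A *model* is a subspace $M$ obtained by setting some of the effects to zero; the full model is $\mathbb R^p$. Write $A_M=\{i:c_i\perp M\}$ for the non-signals of $M$, and $M(v)$ for the smallest model containing a vector $v$. The true model is $M(\theta)$. With $P_M$ the orthogonal projection onto $M$ and $Q_M=I-P_M$, the fit and residual are

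$$\hat\theta_M=P_MY,\qquad R_M=Q_MY .$$

Three cases indicate the scope of this setting.

- *Case 1:* In variable selection with a design matrix $X$ of full column rank, take $Y=(X^TX)^{1/2}\hat\beta$, and let the effects be the rescaled regression coefficients. The contrasts are linearly independent, and they are orthogonal when the design is.
- *Case 2:* In partition analysis, the effects are all pairwise differences among $p$ group means, with arbitrary sample sizes. Models are partitions of the groups, and fitting a model pools the data within blocks.
- *Case 3:* The effects are the differences between means at adjacent vertices of a graph. Models are partitions into connected regions. A path gives a change-point problem, and a star gives comparisons with a control.

### 2.1 Faithful models

Call a model $M$ *faithful* if

$$M\subseteq M(\theta)\quad\text{and}\quad (c_i^T\hat\theta_M)(c_i^T\theta)\ge 0\ \text{ for all } i. \tag{1}$$

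This property depends on both the data and $\theta$. A faithful model may omit real effects, but every effect that it estimates to be nonzero is real and has the estimated sign.

The true model has a residual with the null distribution, but it need not be faithful. Setting every effect to zero gives a faithful model, but its residual need not be centered. The first result shows that a randomly chosen model has both virtues.

**Theorem 1.** *Fix $\theta$ and $\sigma$. On a suitable probability space there exist $Y\sim N(\theta,\sigma^2I)$, a random model $M^*$, and a $\sigma$-field $\mathcal G$ such that*

*(i) $M^*$ is faithful almost surely;*

*(ii) $M^*$ and $\hat\theta_{M^*}$ are $\mathcal G$-measurable;*

*(iii) given $\mathcal G$, the residual $R_{M^*}$ is $N(0,\sigma^2\Gamma)$, for a $\mathcal G$-measurable matrix $\Gamma$ with $0\preceq\Gamma\preceq Q_{M^*}$.*

The model $M^*$ depends on $\theta$ and is never computed. It plays the part that the true model plays in the usual proof of the closure principle. Although it is dependent on the data, part (iii) shows that this dependence neither biases nor inflates its residual.

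### 2.2 Closed tests

Suppose each model has a local test, which *retains* $M$ when $R_M\in C_M(\hat\theta_M,S)$. The tests are Borel measurable, each $C_M(v,s)$ is a closed convex subset of $M^\perp$, and

$$P[\sigma Q_MG\in C_M(v,S)]\ge1-\alpha\quad\text{for every }v\in M\text{ and every possible }\sigma. \tag{2}$$

The full model is always retained. Condition (2) says that the test has level $\alpha$ under $M$, conditionally on the fit. Most familiar tests ignore the fit, in which case (2) is the ordinary level condition. No relation is assumed between the tests of different models.

**Theorem 2.** *(i) Assume (2), and suppose either that (a) every $C_M(v,s)$ is symmetric about zero, or that (b) $S=\sigma$ and $\alpha\le1/2$. Then, for every $\theta$,*

$$P[\text{some faithful model is retained}]\ge1-\alpha. \tag{3}$$

*On this event, all conclusions of the following rules are correct:*

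- *declare $c_i^T\theta\ne0$ if no retained model has $i\in A_M$;*
- *declare $c_i^T\theta>0$ if every retained model has $c_i^T\hat\theta_M>0$;*
- *declare $c_i^T\theta<0$ if every retained model has $c_i^T\hat\theta_M<0$.*

*(ii) For each model let $e_M(v,r)\ge0$ be a Borel function on $M\times M^\perp$ that is convex in $r$ and has $E[e_M(v,\sigma Q_MG)]\le b$ for every $v$. Then, for every $\theta$,*

$$E\Big[\min_{M\ \mathrm{faithful}}e_M(\hat\theta_M,R_M)\Big]\le b. \tag{4}$$

The first rule in part (i) is the ordinary closed test. The other two add directions within the same error budget. Condition (a) covers $F$-tests, weighted maximum-$|t|$ tests, range tests, two-sided sum tests, and their Bonferroni combinations. Condition (b) admits asymmetric tests. Convexity is a natural requirement there, since tests with convex acceptance sections form a complete class when the variance is known (Matthes and Truax, 1967).

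If the contrasts are orthogonal, then $c_i^T\hat\theta_M=c_i^TY$ for $i\notin A_M$, and every rejection receives the sign of its estimate. Otherwise, dropping one effect may reverse the fitted sign of another. A direction is reported only when no retained model produces such a reversal.

Other error rates are handled in the same way. For a collection $D$ of claims of the three kinds above, let $\ell(D,v)$ be the proportion that are false at the vector $v$, with $\ell(\emptyset,v)=0$. By (1),

$$\ell(D,\theta)\le\ell(D,\hat\theta_M)\quad\text{for every faithful }M.$$

Hence, with probability at least $1-\alpha$, the maximum of $\ell(D,\hat\theta_M)$ over retained models bounds $\ell(D,\theta)$ simultaneously for all $D$. Likewise, take $b=1$ in (4). Any data-dependent $D$ that satisfies $\ell(D,\hat\theta_M)\le\alpha\,e_M(\hat\theta_M,R_M)$ for all $M$ then has directional false discovery rate at most $\alpha$. These are directional versions of the principles of Goeman and Solari (2011) and Xu *et al.* (2025).

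Only the tests of submodels of the true model enter the proof. The result therefore extends to Gaussian regression with more variables than observations, taking $Y$ to be the response. Suppose that the candidate supports include the true one, are closed under taking subsets, and each index linearly independent columns. Apply Theorem 2 with contrasts given by the coefficient functionals of the true support, together with a basis for the orthogonal complement of its column space. With probability at least $1-\alpha$, some subset of the true support is retained and has no fitted coefficient of the wrong sign. On that event, signs common to all retained candidates are signs of the true coefficients.

### 2.3 Adjustment through prior model probabilities

In this subsection $\sigma$ is known. Call $M'$ an *elementary enlargement* of $M$ if it is a model containing $M$ with one more dimension. Fix $\lambda>0$, and determine prior model probabilities by

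$$\lambda\,P[M]=\sum_{M'}P[M'],\qquad M\ne\mathbb R^p, \tag{5}$$

where the sum is over the elementary enlargements of $M$. Equivalently, $P[M]\propto\lambda^{\dim M}N(M)$, where $N(M)$ counts the chains that descend from the full model to $M$ one dimension at a time. The recursion resembles the "matryoshka doll" prior of Womack, Fuentes, and Taylor-Rodriguez (2015), which balances a regression model against all models that contain it.

In *Case 1*, $N(M)=|A_M|!$, so the prior odds of $M$ against any one elementary enlargement are $|A_M|/\lambda$. This is the rule of Spitzner (2014). In his scalar Gaussian setting, with even posterior odds on neutral data, $\lambda$ is the ratio of the prior standard deviation of an effect to the standard deviation of one observation.

In *Case 2*, counting orders of pairwise mergers shows that a partition with block sizes $n_1,\ldots,n_K$ has

$$P[M]\propto(2\lambda)^K\,(p-K)!\,\prod_{k=1}^Kn_k!.$$

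For the continuous portion of the prior, let $\Theta$ have any probability distribution on $\mathbb R^p$, and give $\theta$ the distribution of $P_M\Theta$ under model $M$. Correlated, heavy-tailed, and hierarchical specifications are all permitted. The posterior odds of all enlargements of $M$ against $M$ itself are

$$O_M=\sum_{M'\supsetneq M}P[M'|Y]\big/P[M|Y].$$

**Theorem 3.** *Suppose $\sigma$ is known and the prior is as just described. Expectations below are over $Y$, at an arbitrary fixed $\theta$.*

*(i) For every family of contrasts,*

$$E\Big[\min_{M\ \mathrm{faithful}}O_M\Big]\le e^\lambda-1 .$$

*If the models with $O_M<\kappa$ are retained, where $\kappa>0$, then the three rules of Theorem 2 make an error with probability at most $(e^\lambda-1)/\kappa$.*

*(ii) Suppose further that the contrasts are the $p$ coordinate vectors and that $\Theta$ has independent coordinates. Let $W=\{i:\theta_iY_i\le0\}$. The posterior odds of the event that some component in $W$ is a signal have expectation at most $e^\lambda-1$.*

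Part (ii) concerns Spitzner's original setting. Suppose a component is flagged, in the direction of its estimate, when its posterior odds of being a signal reach $\kappa$. Then the probability of any false or misdirected flag is at most $(e^\lambda-1)/\kappa$. At $\lambda=1$ and the "strong evidence" threshold $2\log\kappa=6$, this is below $0.086$, whatever the number of components and the sizes of the effects. The bound is uninformative for the large values of $\lambda$ that accompany vague priors in the neutral-data calibration.

## 3 Illustration: Simultaneous $t$-statistics

Write $Z_i=c_i^TY/S$. The customary practice is to run a closed test and attach the sign of $Z_i$ to each rejection.

### 3.1 Failure of the customary rule

Consider the Bonferroni local tests for known $\sigma$, which retain $M$ when

$$|Z_i|\le\Phi^{-1}\big(1-\alpha/(2|A_M|)\big)\quad\text{for all }i\in A_M. \tag{6}$$

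Their closure exploits logical relations among the hypotheses, in the manner of Shaffer (1986).

**Proposition 1.** *For any $\alpha,\eta\in(0,1)$ there are a dimension, a family of linearly dependent contrasts, and a parameter $\theta$ for which the closed test based on (6), with the sign of $Z_i$ attached to each rejection, makes a directional error with probability exceeding $1-\eta$.*

The tests (6) satisfy the hypotheses of Theorem 2(i). Thus the fits of the retained models cannot in general be replaced by the fit of the full model.

### 3.2 A step-down procedure for arbitrary correlation

Theorem 2 can be used without enumerating models. For $A\subseteq\{1,\ldots,m\}$, let $Q_A$ project onto the span of $\{c_j:j\in A\}$, and let $q(A)$ be the $1-\alpha$ quantile of

$$\frac{\sigma}{S}\max_{1\le i\le m}|c_i^TQ_AG|. \tag{7}$$

Starting from $A_0=\{1,\ldots,m\}$, iterate

$$A_{k+1}=\{i:|Z_i|\le q(A_k)\}. \tag{8}$$

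These sets decrease to a limit $A_\infty$. For each $i\notin A_\infty$, declare that $c_i^T\theta$ is nonzero and has the sign of $Z_i$.

The first step is the single-step maximum-$|t|$ test, so all of that test's conclusions are kept. Later steps differ from the usual step-down method (*e.g.*, Romano and Wolf, 2005) in one respect. Writing $X_i=c_i^TG$, one has $c_i^TQ_AG=E[X_i\,|\,X_j,\ j\in A]$. The usual method deletes rejected statistics from the maximum, whereas (7) replaces them by their conditional expectations given those that remain.

**Proposition 2.** *(i) For every family of contrasts, every $\alpha\in(0,1)$, and every $\theta$ and $\sigma$, procedure (8) makes a false rejection or a directional error with probability at most $\alpha$.*

*(ii) Suppose the correlation matrix $\Sigma=(c_i^Tc_j)$ has an inverse $\Omega$ with $\Omega_{ii}\ge\sum_{j\ne i}|\Omega_{ij}|$ for every $i$. Then the maximum in (7) may be restricted to $i\in A$. In this case the usual step-down method has the guarantee in (i).*

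Part (ii) includes all nonsingular Markov correlations, $\Sigma_{ij}=\rho_i\cdots\rho_{j-1}$ for $i<j$. For these, $\sum_{j\ne i}|\Omega_{ij}|/\Omega_{ii}=(a+b)/(1+ab)\le1$, where $a=|\rho_{i-1}|$, $b=|\rho_i|$, and $\rho_0=\rho_m=0$.

## 4 Conclusions

In Gaussian linear models, an analyst who calibrates convex tests on exact nulls need not believe that any exact null holds. Whatever the parameter, Theorem 1 supplies a model with no wrong fitted sign whose residual is no more dispersed than if the model were true. Under the conditions of Theorems 2 and 3, this gives directional guarantees for closed tests and for multiplicity-adjusted posterior odds, with no restriction on the correlations among the contrasts.

The results have limits. They require Gaussian errors and a covariance known up to scale. They control errors, and do not assert optimal power or posterior consistency. With dependent contrasts, Theorem 3 concerns the odds of a model against its enlargements, not marginal inclusion probabilities. Finally, checking agreement among all retained models can be expensive, and shortcuts like (8) remain to be found for other local tests.

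## A Appendix

The following comparison rests on two classical results. The first is Anderson's (1955) inequality: if $X$ is a centered Gaussian vector and $C$ is convex and symmetric, then $P[X+x\in C]\le P[X\in C]$. The second is Ehrhard's (1983) inequality: for a nondegenerate Gaussian measure $\gamma$, convex sets $C,C'$, and $0<t<1$,

$$\Phi^{-1}\{\gamma(tC+(1-t)C')\}\ge t\,\Phi^{-1}\{\gamma(C)\}+(1-t)\,\Phi^{-1}\{\gamma(C')\}.$$

**Lemma.** *On a Euclidean space $H$, let $X\sim N(0,\Gamma)$ with $0\preceq\Gamma\preceq I$, and let $U\sim N(0,I)$. Then $E[e(X)]\le E[e(U)]$ for every convex $e\ge0$. Moreover, $P[X\in C]\ge P[U\in C]$ for every closed convex set $C$ that is symmetric or has $P[U\in C]\ge1/2$.*

*Proof.* Write $U=X+X'$, with $X'\sim N(0,I-\Gamma)$ independent of $X$. The first claim is Jensen's inequality given $X$. The symmetric case is Anderson's inequality given $X'$.

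Suppose next that $P[U\in C]\ge1/2$ and $C\ne H$, and first take $\Gamma$ nonsingular. The function $h(x)=\Phi^{-1}(P[X+x\in C])$ is finite. It is concave by Ehrhard's inequality applied to translates of $C$. Hence $h(x)\le h(0)+u^Tx$ for some vector $u$, and

$$P[U\in C]=E[\Phi(h(X'))]\le E[\Phi(h(0)+u^TX')]=\Phi\left(\frac{h(0)}{\sqrt{1+u^T(I-\Gamma)u}}\right).$$

The left side is at least $1/2$, so $h(0)\ge0$. The right side is therefore at most $\Phi(h(0))=P[X\in C]$. For singular $\Gamma$, apply this to $(1-\epsilon)\Gamma+\epsilon I$ and let $\epsilon\downarrow0$. Since $C$ is closed, the portmanteau theorem preserves the inequality. ∎

*Proof.* (THEOREM 1) By rescaling, take $\sigma=1$. Let $B$ and $B'$ be independent standard Brownian motions in $\mathbb R^p$, and let $\mathcal G$ be generated by $B$.

Define a continuous process $V$ from $B$ as follows. Set $T_0=0$, $V_0=\theta$, and $M_0=M(\theta)$. Given $T_k<\infty$ and $M_k=M(V_{T_k})$, put

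$$V_t=V_{T_k}+P_{M_k}(B_t-B_{T_k}),\qquad T_k\le t\le T_{k+1},$$

where $T_{k+1}$ is the first time after $T_k$ at which $c_i^TV_t=0$ for some $i\notin A_{M_k}$. If there is no such time, set $T_{k+1}=\infty$ and stop the recursion. Otherwise $M_{k+1}=M(V_{T_{k+1}})$ is a proper subspace of $M_k$, so there are at most $p$ transitions.

On $[T_k,T_{k+1})$ one has $M(V_t)=M_k$. Each process $c_i^TV_t$ is continuous, starts at $c_i^T\theta$, and stays at zero once it reaches zero. Thus, with $M^*=M(V_1)$,

$$M^*\subseteq M(\theta),\qquad(c_i^TV_1)(c_i^T\theta)\ge0\ \text{ for all }i. \tag{9}$$

Write $P_t=P_{M(V_t)}$ and $Q_t=I-P_t$, and define

$$L_t=\int_0^tP_u\,dB_u+\int_0^tQ_u\,dB'_u .$$

This is a continuous martingale with quadratic covariation $\int_0^t(P_u+Q_u)\,du=tI$. By Lévy's characterization, it is a standard Brownian motion. Therefore

$$Y:=\theta+L_1=V_1+R,\qquad R=\int_0^1Q_u\,dB'_u,$$

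has distribution $N(\theta,I)$.

The step function $u\mapsto Q_u$ is $\mathcal G$-measurable, and $B'$ is independent of $\mathcal G$. Given $\mathcal G$, the vector $R$ is thus a finite sum of independent centered Gaussian vectors, with total covariance $\Gamma=\int_0^1Q_u\,du$. For $u\le1$ one has $M(V_u)\supseteq M^*$. It follows that $\Gamma\preceq Q_{M^*}$ and $R\perp M^*$.

Since $V_1\in M^*$, the decomposition $Y=V_1+R$ gives $\hat\theta_{M^*}=V_1$ and $R_{M^*}=R$. This proves (ii) and (iii), and (9) proves (i). ∎

*Proof.* (THEOREM 2) The claims depend only on the joint distribution of $Y$ and $S$. They may therefore be checked on the space of Theorem 1, with $S$ adjoined independently of everything else.

Condition on $\mathcal G$ and $S$. This fixes $M=M^*$, $v=\hat\theta_{M^*}$, and $s=S$. The lemma, applied in $M^\perp$, shows that the conditional probability of retaining $M^*$ is at least $P[\sigma Q_MG\in C_M(v,s)]$. Its hypothesis holds by symmetry under (a), and by (2) and $\alpha\le1/2$ under (b). Integrating over $S$ and using (2) gives

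$$P[M^*\text{ is retained}\,|\,\mathcal G]\ge1-\alpha.$$

Since $M^*$ is faithful, (3) follows.

Now let $M$ be any retained faithful model. If $c_i^T\theta=0$, then $i\in A_M$ and $c_i^T\hat\theta_M=0$, so no rule makes a claim about effect $i$. If $c_i^T\theta\ne0$, then (1) prevents $c_i^T\hat\theta_M$ from having the opposite sign, so the wrong direction is not declared.

For (ii), the first claim of the lemma gives $E[e_{M^*}(\hat\theta_{M^*},R_{M^*})\,|\,\mathcal G]\le b$. The minimum in (4) is at most $e_{M^*}(\hat\theta_{M^*},R_{M^*})$. ∎

*Proof.* (THEOREM 3) Take $\sigma=1$. The first step is to bound the prior odds. Let $M'\supset M$ be models whose dimensions differ by $k$, and let $n(M',M)$ count the chains of elementary steps between them. Some $k$ of the contrasts indexed by $A_M$ are linearly independent as functionals on $M'$, and their common kernel in $M'$ is $M$. Distinct subsets of these have distinct kernels. Imposing them in all possible orders therefore shows that $n(M',M)\ge k!$.

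For $1\le k\le p-\dim M$, classify the chains from the full model to $M$ by their member of dimension $\dim M+k$. This gives

$$N(M)=\sum_{M'}N(M')\,n(M',M)\ge k!\sum_{M'}N(M'),$$

where the sums run over the enlargements of that dimension. Consequently,

$$\sum_{M'\supsetneq M}\frac{P[M']}{P[M]}\le\sum_{k\ge1}\frac{\lambda^k}{k!}=e^\lambda-1. \tag{10}$$

Next, fix $M'\supset M$, write $Y=v+r$ with $v\in M$ and $r\in M^\perp$, and put $\Delta=(P_{M'}-P_M)\Theta\in M^\perp$. The Bayes factor of $M'$ against $M$ is

$$\frac{E_\Theta\big[\exp\{-\tfrac12\|v-P_M\Theta\|^2\}\,\exp\{\Delta^Tr-\tfrac12\|\Delta\|^2\}\big]}{E_\Theta\big[\exp\{-\tfrac12\|v-P_M\Theta\|^2\}\big]}.$$

For fixed $v$ this is finite and convex in $r$. It has expectation one when $r=Q_MG$. By (10), $O_M$ satisfies the hypotheses of Theorem 2(ii) with $b=e^\lambda-1$, which proves the expectation bound in (i). An error requires $O_M\ge\kappa$ for every faithful $M$, so Markov's inequality completes part (i).

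For (ii), independence implies that the model with signal set $J$ has posterior probability proportional to

$$w(J)=(p-|J|)!\,\lambda^{|J|}\prod_{i\in J}b_i,$$

where $b_i$ is the Bayes factor for a signal in component $i$. Let $M$ be faithful and put $A=A_M$. For $J\subseteq A$ and $J'\subseteq A^c$, the inequality $p-|J'|\ge|A|$ gives

$$\frac{w(J\cup J')}{w(J')}\le\frac{(|A|-|J|)!}{|A|!}\,\lambda^{|J|}\prod_{i\in J}b_i=\frac{w(J\cup A^c)}{w(A^c)}.$$

The right side sums to $O_M$ over nonempty $J\subseteq A$. Multiplying by $w(J')$ and summing over $J'$ shows that the posterior odds of some signal in $A$ are at most $O_M$.

Finally, if $i\notin A$, then (1) gives $\theta_i\ne0$ and $\theta_iY_i\ge0$. Since $Y_i\ne0$ almost surely, $W\subseteq A$. The odds in (ii) are therefore at most $O_M$ for every faithful $M$, and part (i) applies. ∎

*Proof.* (PROPOSITION 1) Take $\sigma=1$ and let $p$ be large. By compactness, there are unit vectors $a_1,\ldots,a_{m-1}$ in $\mathbb R^{p-1}$ such that $\min_ia_i^Tx\le-\tfrac34\|x\|$ for every $x$. Choose $0<\epsilon\le1/4$ with

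$$1/\epsilon\ge p+\sqrt{2\log(2m/\alpha)}.$$

Let $c_m$ be the last coordinate vector of $\mathbb R^p$, and set $\theta=c_m/\epsilon$. For $i<m$, choose a unit vector $c_i$ within distance $\epsilon$ of $(a_i,0)$, with positive last coordinate. Choose these generically, so that any $p$ of $c_1,\ldots,c_m$ are linearly independent. Then $0<c_i^T\theta\le1$ for $i<m$.

Write $Y=\theta+G$, and let $G'$ collect the first $p-1$ coordinates of $G$. As $p\to\infty$,

$$\min_{i<m}Z_i\le1-\tfrac34\|G'\|+\tfrac14\|G\|=-\big(\tfrac12+o_P(1)\big)\sqrt p .$$

Let $i$ attain this minimum. Every model other than $\{0\}$ has $|A_M|<p$, so its critical value in (6) is at most $\sqrt{2\log(2p/\alpha)}$. With probability tending to one, all such models with $i\in A_M$ are rejected. So is $\{0\}$, because $Z_m=1/\epsilon+G_p$ exceeds $\sqrt{2\log(2m/\alpha)}$ whenever $G_p>-p$. The closed test then rejects the $i$'th hypothesis with $Z_i<0$, although $c_i^T\theta>0$. ∎

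*Proof.* (PROPOSITION 2) If $A\subseteq A'$, then $Q_A\preceq Q_{A'}$. The symmetric case of the lemma, applied given $S$, yields $q(A)\le q(A')$. By induction, the sets in (8) decrease.

Apply Theorem 2(i) with

$$C_M(v,s)=\{r\in M^\perp:\max_i|c_i^Tr|\le s\,q(A_M)\}.$$

These sets are closed, convex, and symmetric, and they satisfy (2) because $Q_{A_M}=Q_M$. With probability at least $1-\alpha$, some faithful $M$ is retained. Work on that event, and put

$$J=A_M\cup\{i:(c_i^T\theta)Z_i<0\}.$$

For $i\in J$, the number $c_i^T\hat\theta_M$ is either zero or opposite in sign to $c_i^TY$. Hence

$$|Z_i|\le|c_i^T(Y-\hat\theta_M)|/S\le q(A_M).$$

If $J\subseteq A_k$, then $q(A_k)\ge q(A_M)$, and so $J\subseteq A_{k+1}$. Thus $J\subseteq A_\infty$. The set $J$ contains every true null and every effect whose estimate has the wrong sign, which proves (i).

For (ii), take $A$ nonempty, the empty case being trivial, and put $x_i=c_i^TQ_AG$. Since $Q_AG$ is a combination of $\{c_j:j\in A\}$, one has $x=\Sigma u$ for a vector $u$ supported on $A$. Therefore $(\Omega x)_i=0$ for $i\notin A$.

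For $\epsilon>0$, let $x^\epsilon$ agree with $x$ on $A$ and solve $((\Omega+\epsilon I)x^\epsilon)_i=0$ for $i\notin A$. Diagonal dominance gives

$$|x_i^\epsilon|\le\frac{\Omega_{ii}}{\Omega_{ii}+\epsilon}\max_j|x_j^\epsilon|,\qquad i\notin A,$$

so the maximum of $|x_j^\epsilon|$ is attained in $A$. The principal submatrix of $\Omega$ on $A^c$ is invertible, so $x^\epsilon\to x$ as $\epsilon\downarrow0$. Hence $\max_i|x_i|=\max_{i\in A}|x_i|=\max_{i\in A}|c_i^TG|$. ∎
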